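# The Length of the Lasso Path under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method recovers a sparse vector by following every linear segment of the Lasso path. It takes $k$ steps on $k$-sparse signals when the design is sufficiently incoherent, and exponentially many steps on certain ill-conditioned designs. This paper settles the intermediate case of restricted isometries. For an isometry constant $\delta\le 1/150$ of order $2k$, the largest possible number $K$ of segments satisfies $\log K\asymp\log(2k)+\delta^2k$, with an upper bound independent of the dimensions of the design. The classical coherence condition is shown to mark the onset of exponential growth. Long paths also occur inside typical random designs. With high probability, an $n\times 2n$ Gaussian matrix has polynomially long paths for all signals of sparsity $O(\sqrt n)$, but a superpolynomially long path for some signal once the sparsity is much larger than $\sqrt n\log n$.

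**Keywords:** Lasso, regularization path, homotopy method, restricted isometry, compressed sensing

## 1 Introduction

The Lasso solution is a piecewise linear function of its penalty. The homotopy method, also known as LARS with the Lasso modification, computes this function one segment at a time (Osborne et al., 2000; Efron et al., 2004). Its cost is governed by the number of segments, which in practice is roughly linear in the problem size (Rosset and Zhu, 2007).

Two deterministic results describe the extremes. Suppose that the columns have unit length and pairwise inner products at most $\mu$ in absolute value. If $(2k-1)\mu<1$, the method recovers every $k$-sparse signal in at most $k$ steps (Donoho and Tsaig, 2008). Without assumptions, a design with $p$ columns can produce $(3^p+1)/2$ segments (Mairal and Yu, 2012). For an overcomplete design with $n$ rows, the first result is confined to sparsity of order $\sqrt n$. The second uses nearly parallel columns of very different lengths.

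Most of sparse recovery takes place between these extremes, under the restricted isometry property (Candès and Tao, 2005). That property permits sparsity nearly proportional to $n$, and it guarantees that the path ends at the true signal. It also guarantees that orthogonal matching pursuit stops after $O(k)$ iterations (Zhang, 2011). To our knowledge, it has remained open whether it gives any polynomial bound for the homotopy method, even when the design is a typical Gaussian matrix.

There are two questions here. One is how long a path the isometry property allows. The other is whether long paths are present in the random matrices that supply the standard examples of the property.

*Contributions and scope.* Let $K^\star(k,\delta)$ be the largest number of segments over all designs with isometry constant at most $\delta$ of order $2k$ and all noiseless $k$-sparse signals. Theorem 9 proves that, for $\delta\le1/150$,

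$$
\max\bigl\{k+1,\;2^{\lfloor\delta^2k/4\rfloor}\bigr\}\le K^\star(k,\delta)\le 2k\cdot2^{768\,\delta^2k}.
$$

A polynomial bound therefore holds exactly when $\delta=O(\sqrt{\log k/k})$. Theorem 6 gives a lower bound that doubles with every nonzero coefficient added beyond the Donoho–Tsaig threshold. Theorem 14 shows that a Gaussian design has, with high probability, a $k$-sparse signal whose path has at least

$$
2^{\lfloor\min\{ck/\sqrt n,\;n^{1/10}\}\rfloor}
$$

segments. The lower bounds concern exact paths and signals chosen after the design, as in uniform recovery guarantees. The exponents in the Gaussian upper and lower bounds do not match, but they locate the end of polynomial behavior within a logarithmic factor.

*Organization.* Section 2 collects conventions and Gaussian facts. Section 3 isolates a local structure that forces a long path. Section 4 proves the deterministic bounds. Section 5 finds the same structure inside a Gaussian matrix. Section 6 discusses consequences and earlier work, and Section 7 concludes.

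## 2 Mathematical Preliminaries

Throughout, $c,C>0$ denote absolute constants that may change between occurrences. Unmarked norms are Euclidean for vectors and spectral for matrices. The all-ones vector is $\mathbf 1$, and $z_+$ is the coordinatewise positive part of $z$.

### 2.1 Lasso Paths and Isometry Constants

Let $X\in\mathbb R^{n\times p}$ have columns $x_j$ and Gram matrix $G=X^\top X$. Submatrices are written $X_A$ and $G_{AB}$. For $\lambda>0$, a Lasso solution $\hat\beta(\lambda)$ minimizes

$$
\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .
$$

A vector $\beta$ with residual $r=y-X\beta$ is a solution if and only if

$$
|x_j^\top r|\le\lambda\ \text{ for all }j,
\qquad
x_j^\top r=\lambda\operatorname{sign}\beta_j\ \text{ whenever }\beta_j\ne0. \tag{1}
$$

The following facts are standard (Mairal and Yu, 2012; Tibshirani, 2013). All solutions have the same residual. The solution is unique if the columns with $|x_j^\top r|=\lambda$ are linearly independent. For a Gaussian design this holds almost surely, simultaneously for all $y$ and $\lambda$. When it holds for all $\lambda$, the path is continuous, and each value of the signed support

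$$
\Sigma(\lambda):=\{(j,s)\in[p]\times\{\pm1\}:s\hat\beta_j(\lambda)>0\}
$$

is taken on an interval on which $\hat\beta$ is affine.

**Definition 1 (Path length).** The length $K(X,y)$ is the number of signed supports taken on intervals of positive length. These intervals are the linear segments of the path. Write

$$
K_k(X):=\max\{K(X,X\beta^\star):\beta^\star\text{ has at most }k\text{ nonzero entries}\}.
$$

A solution is called *strict* if $|x_j^\top r|<\lambda$ whenever $\hat\beta_j=0$. By continuity, the signed support of a strict solution persists near $\lambda$ and is counted by $K$. Multiplying $X$ by a positive scalar does not change $K$. The isometry constant of order $h$ is

$$
\delta_h(X):=\max_{|A|\le h}\|G_{AA}-I\|.
$$

### 2.2 Gaussian Matrices

Let $Z$ be an $N\times h$ matrix with independent standard Gaussian entries, where $h\le N$.

**(G1)** If $t\ge0$ and $h+t\le N$, then $\|Z^\top Z-NI\|\le C\sqrt{N(h+t)}$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Thm. 4.6.1). By a union bound, if $h\le p$ and $3h\log(ep/h)\le n$, a standard Gaussian $n\times p$ matrix satisfies

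$$
\delta_h(X/\sqrt n)\le C\sqrt{h\log(ep/h)/n}
$$

with probability at least $1-2/p$.

**(G2)** The frame $Z(Z^\top Z)^{-1/2}$ is uniformly distributed and independent of $Z^\top Z$. If $P$ is a fixed $q\times h$ matrix with orthonormal rows, then $(P(Z^\top Z)^{-1}P^\top)^{-1}$ is a standard $q\times q$ Wishart matrix with $N-h+q$ degrees of freedom (Muirhead, 1982, Ch. 3).

**(G3)** Let $\Gamma_D(a):=\pi^{D(D-1)/4}\prod_{j=0}^{D-1}\Gamma(a-j/2)$. If $\nu\ge m+D$, a $D\times m$ corner $W$ of a uniform $\nu\times\nu$ orthogonal matrix has density

$$
\pi^{-Dm/2}\frac{\Gamma_D(\nu/2)}{\Gamma_D((\nu-m)/2)}\det(I-WW^\top)^{(\nu-m-D-1)/2}
$$

on $WW^\top\prec I$ (Eaton, 1989, Ch. 7). For $h\ge D$, the map $V\mapsto S=VV^\top$ sends Lebesgue measure on $\mathbb R^{D\times h}$ to $\pi^{Dh/2}\Gamma_D(h/2)^{-1}\det(S)^{(h-D-1)/2}\,dS$ on $S\succ0$ (Muirhead, 1982, Ch. 2). Here $dS$ is Lebesgue measure on the entries on and above the diagonal.

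**(G4)** A polynomial $\Delta$ of degree at most two in Gaussian variables satisfies $\|\Delta\|_{L^4}\le3\|\Delta\|_{L^2}$ (Janson, 1997, Ch. 5). Hölder's inequality then gives $\|\Delta\|_{L^1}\ge\|\Delta\|_{L^2}/9$.

## 3 Anchored Folding Structure

In an orthogonal design, lowering the penalty moves every variable toward activation at unit speed. A large group of active variables can cancel this drift on a smaller group. The smaller group is then governed by its internal correlations, however weak they are.

### 3.1 Anchors and Reduced States

For a set $B$ of linearly independent columns, put $u_B:=X_BG_{BB}^{-1}\mathbf 1$. This is the unique vector in their span with $X_B^\top u_B=\mathbf 1$. Let $Q_B$ be the orthogonal projection onto the complement of that span.

**Definition 2 (Reduced state).** Let $B$ and $\Omega$ be disjoint index sets such that $X_{B\cup\Omega}$ has full column rank. The reduced state of $\Omega$ with anchor $B$ is the pair

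$$
M:=X_\Omega^\top Q_BX_\Omega,\qquad d:=\mathbf 1-X_\Omega^\top u_B .
$$

Thus $M$ is the Schur complement of $G_{BB}$, and $d$ is the drift left on $\Omega$ while the anchor coefficients are positive.

Fix $D=|\Omega|$ and $0<\varepsilon\le1/20$. Define a strictly lower triangular $D\times D$ matrix $L$ and vectors $v,w\in\mathbb R^D$ by

$$
L_{lj}=6(-3)^{l-j-1}\quad(j<l),\qquad v_l=(-3)^{l-1},\qquad w_1=0,\quad w_{l+1}=-3w_l-2 .
$$

For $x,t\in\mathbb R^D$ and $\theta\in\mathbb R$, these definitions give

$$
t=Lx+\theta v+w
\iff
t_1=\theta\ \text{ and }\ t_{l+1}=6x_l-3t_l-2\ \text{ for }l<D. \tag{2}
$$

When $x=t_+$, the recursion is the folding map $t_{l+1}=3|t_l|-2$. Set

$$
\Lambda:=\operatorname{diag}(\varepsilon,\dots,\varepsilon^D),\qquad
M^\circ:=I-\Lambda L\Lambda^{-1}-(\Lambda L\Lambda^{-1})^\top,\qquad
d^\circ:=\Lambda v .
$$

The absolute row and column sums of $\Lambda L\Lambda^{-1}$ are at most $6\varepsilon/(1-3\varepsilon)$, and $\|d^\circ\|_1\le\varepsilon/(1-3\varepsilon)$. Hence

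$$
\|M^\circ-I\|\le15\varepsilon,\qquad\|d^\circ\|\le2\varepsilon. \tag{3}
$$

**Definition 3 (Folding state).** A pair $(M,d)$ is $\varepsilon$-folding with scales $\sigma,\rho>0$ if every entry of $M/\sigma-M^\circ$ and of $d/\rho-d^\circ$ has absolute value at most $\omega:=\varepsilon^D/(100D)$.

### 3.2 Generation of Signed Supports

Because $M$ is symmetric, later coordinates feed back into earlier ones. The next lemma shows that every sign pattern of the folding map survives this feedback.

**Lemma 4 (Persistence of sign patterns).** *Let $(M,d)$ be $\varepsilon$-folding with scales $\sigma,\rho$. For every $s\in\{\pm1\}^D$ there exist $\theta\in[-2,2]$ and $z\in\mathbb R^D$ such that $s_lz_l>0$ for all $l$ and*

$$
z-z_+=-\sigma^{-1}\Lambda^{-1}M\Lambda z_++\theta\rho^{-1}\Lambda^{-1}d+w. \tag{4}
$$

*Proof.* Put $F:=I-L-\sigma^{-1}\Lambda^{-1}M\Lambda$ and $v':=\rho^{-1}\Lambda^{-1}d-v$. Then

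$$
F=\Lambda^{-2}L^\top\Lambda^2-\Lambda^{-1}(M/\sigma-M^\circ)\Lambda .
$$

Its absolute row sums are at most $6\varepsilon^2/(1-3\varepsilon^2)+0.01\le0.03$. Also $\|v'\|_\infty\le0.01$. On the box $\|z\|_\infty\le3/2$, $|\theta|\le2$, the vector $f:=Fz_++\theta v'$ therefore satisfies $\|f\|_\infty\le0.1$.

Define a continuous map $(z,\theta)\mapsto(\tilde z,\tilde\theta)$ on this box by

$$
\tilde\theta=z_1-f_1,\qquad
\tilde z_l=s_l\,\frac{z_{l+1}+2-f_{l+1}-3f_l}{3}\quad(l<D),\qquad
\tilde z_D=s_D .
$$

The fraction lies in $[1/30,13/10]$, so the box is mapped into itself. Brouwer's theorem gives a fixed point, and at this point $s_lz_l>0$ for every $l$.

Put $t=z-f$. Then $t_1=\theta$ and

$$
t_{l+1}=3|z_l|+3f_l-2=6(z_l)_+-3t_l-2 .
$$

By (2), $z=Lz_++\theta v+w+f$. This is (4). ∎

**Proposition 5 (Anchored folding).** *Suppose that the reduced state of $\Omega$ with anchor $B$ is $\varepsilon$-folding. Put $S=B\cup\Omega$, and assume that*

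$$
|x_j^\top u_S|<1\qquad\text{for all }j\notin S. \tag{5}
$$

*Then there is a vector $\beta^\star$ supported on $S$ such that the Lasso with $y=X\beta^\star$ has strict solutions with $2^{|\Omega|}$ different supports.*

*Proof.* Let $h>0$ be small, and define $\beta^\star_\Omega:=M^{-1}(d+h\rho\Lambda w)$. The block $\beta^\star_B$ will be chosen last. Given $s\in\{\pm1\}^D$, take $(z,\theta)$ from Lemma 4. Define a penalty and a vector supported on $S$ by

$$
\lambda=1-h\theta,\qquad
\beta_\Omega=\frac{h\rho}{\sigma}\Lambda z_+,\qquad
\beta_B=\beta_B^\star+G_{BB}^{-1}\bigl(G_{B\Omega}(\beta^\star_\Omega-\beta_\Omega)-\lambda\mathbf 1\bigr).
$$

The residual is

$$
r=\lambda u_B+Q_BX_\Omega(\beta^\star_\Omega-\beta_\Omega),
$$

which does not depend on $\beta_B^\star$. It satisfies $X_B^\top r=\lambda\mathbf 1$. By (4),

$$
X_\Omega^\top r-\lambda\mathbf 1=M(\beta^\star_\Omega-\beta_\Omega)-\lambda d=h\rho\Lambda(z-z_+).
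$$

Thus a coordinate of $\Omega$ with $s_l=1$ has a positive coefficient and correlation $\lambda$. A coordinate with $s_l=-1$ has coefficient zero and, for small $h$, correlation in $(0,\lambda)$.

As $h\downarrow0$, one has $\lambda\to1$ and $r\to u_B+Q_BX_\Omega M^{-1}d$. This limit lies in the span of $X_S$ and has inner product one with each of its columns, so it equals $u_S$. By (5), $|x_j^\top r|<\lambda$ outside $S$ when $h$ is small.

Fix one $h$ that works for all $2^D$ patterns. Then choose the entries of $\beta_B^\star$ so large that $\beta_B>0$ for all patterns. Each $\beta$ satisfies (1) and is strict, and its support is $B\cup\{l\in\Omega:s_l=1\}$. ∎

By (3), folding states exist arbitrarily close to $(\sigma I,0)$. A long path thus needs no strong correlation between any two columns. It needs an anchor that nearly cancels the drift, followed by a precise adjustment of what remains.

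## 4 Path Growth under Restricted Isometry

An anchor of size about $k$ can cancel the drift on about $\delta^2k$ variables within an isometry budget $\delta$. This section constructs such anchors and then proves that no other arrangement improves the order of the exponent.

### 4.1 Nearly Orthogonal Designs

**Theorem 6 (Long paths near orthogonality).**

1. *Let $0<\mu<1$, and let $b$ be the smallest integer with $(2b-1)\mu>1$. For every $k>b$ there is an invertible $k\times k$ design with unit columns, $\max_{i\ne j}|G_{ij}|\le\mu$, and $K_k(X)\ge2^{k-b}$.*
2. *For every $k\ge1$ and $0<\delta<1$ there is a $k\times k$ design with unit columns, $\|G-I\|\le\delta$, and $K_k(X)\ge2^{\lfloor\delta^2k/4\rfloor}$.*

*Proof.* Split $[k]$ into $B$ and $\Omega$, of sizes $b\ge2$ and $D\ge1$. Let $\gamma$ be $0$ or $1/(2b-1)$, and put $\kappa=(1-(b-1)\gamma)/b$. For $\rho>0$ set $q=\mathbf 1-\rho d^\circ$ and

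$$
M=(1-\kappa)M^\circ+\kappa\operatorname{diag}(1-q_l^2).
$$

Define a symmetric matrix with unit diagonal by

$$
G_{BB}=(1+\gamma)I-\gamma\mathbf 1\mathbf 1^\top,\qquad
G_{\Omega B}=\kappa q\mathbf 1^\top,\qquad
G_{\Omega\Omega}=M+\kappa qq^\top .
$$

The block $G_{BB}$ is positive definite, and $G_{BB}\mathbf 1=b\kappa\mathbf 1$. Hence its Schur complement is $M$, and $G_{\Omega B}G_{BB}^{-1}\mathbf 1=q$.

Fix $\varepsilon$ and take $\rho$ sufficiently small. Then $M\succ0$, so $G\succ0$. The design $X=G^{1/2}$ has reduced state $(M,\rho d^\circ)$, which is $\varepsilon$-folding with scales $1-\kappa$ and $\rho$. Condition (5) is vacuous, so $K_k(X)\ge2^D$.

As $\varepsilon,\rho\downarrow0$, the off-diagonal entries of $G$ tend to $-\gamma$ within $B$ and to $\kappa$ elsewhere. For the first claim take $\gamma=1/(2b-1)$, so that $\kappa=\gamma<\mu$.

For the second claim take $\gamma=0$, $D=\lfloor\delta^2k/4\rfloor$, and $b=k-D$. If $D=0$, the identity design suffices. Otherwise $b\ge3$ and $D/b\le\delta^2/3$, and the limiting value of $\|G-I\|$ is at most $\sqrt{D/b}+D/b<\delta$. ∎

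Underdetermined examples follow by taking a direct sum with any other restricted isometry. The added columns are orthogonal to the response and to the original columns, so they never enter the path.

### 4.2 Secant Geometry

The upper bound is proved under the following assumption, which is in force through Theorem 9.

**Assumption 1 (Restricted isometry regime).** The design satisfies $\delta_{2k}(X)\le\delta\le1/150$, and $y=X\beta^\star$ with $\beta^\star$ supported on a set $T$ of size $k\ge1$.

**Lemma 7 (Few false variables).** *For every $\lambda>0$, the columns with $|x_j^\top r|=\lambda$ are linearly independent, and the Lasso solution has at most $2\delta^2k$ nonzero entries outside $T$.*

*Proof.* First suppose that $\beta$ is supported on a set $A\supseteq T$ with $|A|\le2k$. Put $\xi=X^\top(y-X\beta)/\lambda$. Assume that (1) holds on $A$ and that $|\xi_j|=1$ on $A\setminus T$. Then $G_{AA}^{-1}\xi_A=(\beta^\star-\beta)_A/\lambda$. On $A\setminus T$, each entry of this vector is zero or opposite in sign to $\xi_j$. Therefore

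$$
|A\setminus T|\le\|(G_{AA}^{-1}-I)\xi_A\|^2\le\frac{\delta^2}{(1-\delta)^2}|A| ,
$$

which rearranges to

$$
|A\setminus T|\le\frac{\delta^2k}{1-2\delta}\le2\delta^2k<k. \tag{6}
$$

Now let $\beta$ minimize the Lasso objective among vectors with at most $k$ nonzero entries outside $T$. Inequality (6) applies to $A=T\cup\operatorname{supp}\beta$. Any single coordinate can therefore be varied without violating the constraint. Hence (1) holds for every coordinate, and $\beta$ is a Lasso solution.

If at least $k$ indices outside $T$ had $|\xi_j|=1$, then $A$ could be enlarged by such indices until $|A\setminus T|=k$, contradicting (6). Thus fewer than $2k$ columns have $|\xi_j|=1$, and they are linearly independent. ∎

Index $\mathbb R^{2p}$ by the signed indices $e=(j,s)$, and let $P=[\,I,\,-I\,]\in\mathbb R^{p\times2p}$. Define the activation margins

$$
\zeta(\lambda):=P^\top\bigl(\hat\beta(\lambda)+X^\top(y-X\hat\beta(\lambda))\bigr)-\lambda\mathbf 1 .
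$$

By (1), $\hat\beta=P\zeta_+$ and $\Sigma(\lambda)=\{e:\zeta_e(\lambda)>0\}$. With $E:=P^\top(I-G)P$, it follows that

$$
\zeta=P^\top X^\top y-\lambda\mathbf 1+E\zeta_+. \tag{7}
$$

For $\lambda>\lambda'$, the associated *secant* is

$$
g:=\frac{\zeta(\lambda')-\zeta(\lambda)}{\lambda-\lambda'} .
$$

Secants are measured in the norm $\|x\|_*:=\max_{|A|\le k}\|x_{A\times\{\pm1\}}\|$. Here $x_V$ denotes $x$ with its entries outside $V$ set to zero.

**Lemma 8 (Secant contraction).** *Let $g$ be the secant for $\lambda>\lambda'$.*

1. *If $e\in\Sigma(\lambda)\setminus\Sigma(\lambda')$, then $g_e<0$.*
2. *One has $\|g-\mathbf 1\|_*\le6\delta\sqrt k$.*
3. *Let $g'$ be another secant. Let $V$ consist of the signed indices that belong to some but not all of the four signed supports involved. Then $\|g-g'\|_*\le\frac1{36}\|g'_V\|_*$.*

*Proof.* The first claim follows from $\zeta_e(\lambda)>0\ge\zeta_e(\lambda')$.

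Suppose that the support of $x\in\mathbb R^{2p}$ involves at most $2k$ columns. Split $x$ into two parts involving at most $k$ columns each. Since $\|P\|=\sqrt2$ and every $k\times k$ block of $I-G$ has norm at most $\delta$,

$$
\|Ex\|_*\le4\delta\|x\|_*. \tag{8}
$$

By Lemma 7, the union of four signed supports involves at most $k+8\delta^2k\le2k$ columns. Thus (8) applies to vectors supported on such a union.

Write $\zeta(\lambda')_+-\zeta(\lambda)_+=\Theta(\zeta(\lambda')-\zeta(\lambda))$, where $\Theta$ is diagonal with entries in $[0,1]$. The entries can be taken equal to one on $\Sigma(\lambda)\cap\Sigma(\lambda')$ and zero outside $\Sigma(\lambda)\cup\Sigma(\lambda')$. By (7), $g=\mathbf 1+E\Theta g$. Hence

$$
\|g-\mathbf 1\|_*\le4\delta\bigl(\|g-\mathbf 1\|_*+\sqrt{2k}\bigr),
$$

which gives the second claim.

Similarly $g'=\mathbf 1+E\Theta'g'$, and $\Theta'$ agrees with $\Theta$ outside $V$. Subtraction gives

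$$
g-g'=E\bigl(\Theta(g-g')+(\Theta-\Theta')g'\bigr).
$$

The third claim follows from (8), because $4\delta/(1-4\delta)\le1/36$. ∎

The first two claims limit how many variables can leave the support between two penalties. The third says that similar supports have much more similar secants. Alternating these observations gives the upper bound.

### 4.3 The Length Law

**Theorem 9 (Restricted isometry length law).** *Under Assumption 1,*

$$
K(X,y)\le2k\cdot2^{768\,\delta^2k}.
$$

*Consequently, $K^\star(k,\delta):=\sup\{K_k(X):\delta_{2k}(X)\le\delta\}$, with the supremum over all $n$ and all $p\ge k$, satisfies*

$$
\log K^\star(k,\delta)\asymp\log(2k)+\delta^2k
\qquad(k\ge1,\ 0<\delta\le1/150).
$$

*Proof.* Choose one penalty from the interior of each segment, and group these penalties by $|\Sigma(\lambda)|$. By Lemma 7 there are at most $2k$ groups. It suffices to bound the size of one group.

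Put $R_i=6\delta\sqrt k\,4^{-i}$ and $\theta_i=2^{-i-2}$. We use the following counting observation. If $\|x\|_*\le R$ and $R^2/\theta^2<k$, then at most $R^2/\theta^2$ entries of $x$ have absolute value at least $\theta$. Otherwise $\lfloor R^2/\theta^2\rfloor+1\le k$ such entries would violate the norm bound. The observation applies whenever $R=R_i$ and $\theta\ge\theta_i$, since

$$
R_i^2/\theta_i^2=576\,\delta^2k\,4^{-i}<k .
$$

For a subset $\mathcal F$ of the group, let $V(\mathcal F)$ consist of the signed indices in some but not all of its signed supports. Say that $\mathcal F$ has *level $i$* if there is a vector $a\in\mathbb R^{2p}$ such that

$$
\|g-a\|_*\le R_i\ \text{ for every secant }g\text{ of }\mathcal F,
\qquad
|a_e-1|\le\tfrac12-2^{-i-1}\ \text{ for }e\in V(\mathcal F).
$$

By Lemma 8(2), the whole group has level zero, with $a=\mathbf 1$. A singleton has every level.

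Let $\mathcal F$ have level $i$ and at least two elements, and take $\lambda>\lambda'$ in $\mathcal F$. Every $e\in\Sigma(\lambda)\setminus\Sigma(\lambda')$ has $g_e<0$ and $a_e\ge1/2$. There are at most $4R_i^2$ such indices. Since the two supports have equal cardinality,

$$
|\Sigma(\lambda)\,\triangle\,\Sigma(\lambda')|\le8R_i^2. \tag{9}
$$

Fix one secant $a'$ of $\mathcal F$, and let $g$ be any other. The set $V$ in Lemma 8(3) lies in $V(\mathcal F)$, and (9) gives $|V|\le24R_i^2$. Therefore

$$
\|g-a'\|_*\le\tfrac1{36}\bigl(\|a_V\|+\|a'-a\|_*\bigr)
\le\tfrac1{36}\bigl(\tfrac32\sqrt{24}+1\bigr)R_i\le R_{i+1}.
$$

The set $U=\{e:|a'_e-a_e|\ge\theta_i\}$ has at most $R_i^2/\theta_i^2$ elements. Partition $\mathcal F$ according to $\Sigma(\lambda)\cap U$. For each resulting class $\mathcal F'$, the set $V(\mathcal F')$ lies in $V(\mathcal F)\setminus U$. On this set,

$$
|a'_e-1|\le\tfrac12-2^{-i-1}+\theta_i=\tfrac12-2^{-i-2}.
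$$

Thus $\mathcal F$ splits into at most $2^{R_i^2/\theta_i^2}$ classes of level $i+1$.

Once $8R_i^2<1$, inequality (9) forces every class to be a singleton. Since $\sum_{i\ge0}R_i^2/\theta_i^2=768\,\delta^2k$, the upper bound follows.

For the lower bound, Theorem 6 gives $2^{\lfloor\delta^2k/4\rfloor}$ segments. The identity design with $k$ distinct nonzero signal magnitudes gives $k+1$. ∎

The bound contains neither $n$ nor $p$. Although many columns may be available to enter the path, the refinement only enumerates the status of $O(\delta^2k)$ signed indices along any branch.

**Corollary 10 (Well-conditioned regression).** *Let $0<\delta\le1$. Over all responses and all designs with $p$ columns whose Gram matrix has condition number at most $1+\delta$, the largest value of $\log K(X,y)$ is of order $\log(2p)+\delta^2p$.*

*Proof.* Rescale so that $\|G-I\|\le\delta$. Projecting $y$ onto the column space does not change the path. Apply Theorem 9 with $k=p$ if $\delta\le1/150$, and use $K\le3^p$ otherwise. For the lower bound use the identity design and Theorem 6(2) with $\delta/3$. ∎

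## 5 Realization in Gaussian Designs

The entries of a random design cannot be adjusted, but the anchor can still be chosen. A first selection brings the reduced state close to a multiple of $(I,0)$. A second selection, from exponentially many possibilities, supplies the precision required for folding.

**Assumption 2 (Gaussian regime).** The entries of $X\in\mathbb R^{n\times p}$ are independent standard Gaussians, and $n/2\le p\le\exp(n^{1/20})$. Limits are taken as $n\to\infty$.

In Lemmas 11 and 13, let $\Omega=\{1,\dots,D\}$ with $D\to\infty$ and $D\le n^{1/10}$. Matrix and vector error terms $O(\cdot)$ are measured in Frobenius norm, with absolute constants.

### 5.1 Coarse Anchoring

**Lemma 11 (Greedy anchor).** *There is a set $B_0$, contained in and determined by the first $\lfloor p/2\rfloor$ columns, for which the following hold with probability $1-o(1)$. Write $\nu=n-|B_0|$, and let $(M_0,d_0)$ be the reduced state of $\Omega$ with anchor $B_0$. Then*

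$$
|B_0|\le CD\sqrt n,\quad
M_0=\nu I+O(D^2),\quad
\|d_0\|\le\frac{CD^2}{\sqrt n},\quad
\|u_{B_0}\|^2\le\frac{CD}{\sqrt n}, \tag{10}
$$

*and*

$$
\max_{j\notin B_0\cup\Omega}|x_j^\top X_{B_0}\mathbf 1|\le n^{9/10}. \tag{11}
$$

*Proof.* Condition on $X_\Omega$, and put $R=G_{\Omega\Omega}^{1/2}$. By (G1) we may assume that $\|R^2-nI\|\le C\sqrt{Dn}$. In an orthonormal basis depending only on $X_\Omega$, write

$$
X_\Omega=\begin{pmatrix}R\\0\end{pmatrix},\qquad
x_j=\begin{pmatrix}a_j\\z_j\end{pmatrix}\quad(j>D).
$$

The vectors $a_j\in\mathbb R^D$ and $z_j\in\mathbb R^{n-D}$ are independent standard Gaussians.

*Selection.* Equip pairs consisting of a symmetric matrix and a vector with the norm $\|(S,v)\|^2=\|S\|_F^2+\|v\|^2$. Put $\phi(a)=(aa^\top-I,\,a)$. For standard Gaussian $a$ and any fixed pair $e=(S,v)$,

$$
\mathbb E\phi(a)=0,\qquad
\mathbb E\|\phi(a)\|^2\le3D^2,\qquad
\mathbb E\langle e,\phi(a)\rangle^2=2\|S\|_F^2+\|v\|^2\ge\|e\|^2 .
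$$

Start from $e_0=(R^2-nI,\,R\mathbf 1)$, whose norm is at most $C_0D\sqrt n$. At each step, examine the next two unused columns. Keep the one with larger $\langle e_t,\phi(a_j)\rangle$, and set $e_{t+1}=e_t-\phi(a_j)$. Stop at the first time $b$ with $\|e_b\|\le78D^2$. Declare failure if this has not happened by $t_0=\lceil52C_0D\sqrt n\rceil$. Only $O(n^{3/5})$ columns are examined.

The mean of the larger of two centered variables is half the mean of their absolute difference. By (G4), the selected inner product has conditional mean at least $\sqrt2\|e_t\|/18\ge\|e_t\|/13$. Before stopping, therefore,

$$
\mathbb E\bigl[\|e_{t+1}\|^2\mid e_0,\dots,e_t\bigr]
\le\|e_t\|^2-\tfrac2{13}\|e_t\|+6D^2
\le\bigl(\|e_t\|-\tfrac1{26}\bigr)^2 .
$$

The increments of $\|e_t\|$ thus have conditional mean at most $-1/26$ and conditional variance at most $6D^2$. On failure, the martingale part of the stopped process at time $t_0$ is at least $t_0/52$. By Chebyshev's inequality, failure has probability at most $CD^2/t_0=o(1)$.

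*The resulting state.* Let $B_0$ consist of the $b$ selected columns, and write $X_{B_0}=\binom{A}{Z}$. The stopping rule gives

$$
AA^\top=R^2-\nu I+O(D^2),\qquad A\mathbf 1=R\mathbf 1+O(D^2). \tag{12}
$$

In particular, $cDn\le\|A\mathbf 1\|^2\le b(b+C\sqrt{Dn})$, so $b\ge c\sqrt{Dn}\ge D+1$. The matrix $\bar A=\binom{A}{\mathbf 1^\top}$ then satisfies $\|\bar A\|^2\le Cb$.

The selection did not use the vectors $z_j$. Conditional on all the $a_j$, the matrix $Z$ is therefore standard Gaussian. Put $H=(Z^\top Z)^{-1}$, and choose $P_0$ with $D+1$ orthonormal rows whose span contains the rows of $\bar A$. By (G2), $(P_0HP_0^\top)^{-1}$ is Wishart with $\nu+1$ degrees of freedom. By (G1), with probability $1-o(1)$,

$$
\|\nu P_0HP_0^\top-I\|_F\le CD/\sqrt n .
$$

Since $\bar A=\bar AP_0^\top P_0$ and $b\le CD\sqrt n$, this yields

$$
\nu\bar AH\bar A^\top=\bar A\bar A^\top+O(D^2). \tag{13}
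$$

Combining (12) and (13),

$$
\nu(I+AHA^\top)=R^2+O(D^2),\qquad \nu AH\mathbf 1=R\mathbf 1+O(D^2).
$$

The Woodbury identity gives

$$
M_0=R(I+AHA^\top)^{-1}R,\qquad d_0=\mathbf 1-M_0R^{-1}AH\mathbf 1 .
$$

Hence $\nu M_0^{-1}=I+O(D^2/n)$, and the estimates for $M_0$ and $d_0$ follow. Also $\|u_{B_0}\|^2\le\mathbf 1^\top H\mathbf 1\le Cb/n$ by (13). This proves (10).

*The other columns.* For $j\notin B_0\cup\Omega$,

$$
x_j^\top X_{B_0}\mathbf 1=a_j^\top A\mathbf 1+z_j^\top Z\mathbf 1 .
$$

With probability $1-o(1)$, every $a_j$ has norm at most $C\sqrt{D+\log p}$. The first term is then $O(n^{3/5})$ by (12). Conditional on the $a$'s and on $Z$, the second term is centered Gaussian with variance $\|Z\mathbf 1\|^2$. This variance is at most $2nb$ with probability $1-o(1)$. A union bound makes the second term at most $C\sqrt{nb\log p}=O(n^{33/40})$ in absolute value for every $j$. This proves (11). ∎

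### 5.2 Transition Density and Fine Anchoring

The effect of further Gaussian anchor columns has an explicit law. Put $\alpha_1=(\nu-m-D-1)/2$ and $\alpha_2=(m-D-2)/2$. For symmetric $\Xi$ and $w\in\mathbb R^D$, define

$$
f_{\nu,m}(\Xi,w):=c_{\nu,m}\det(I-\Xi)^{\alpha_1}\det(\Xi-ww^\top)^{\alpha_2},
\qquad
c_{\nu,m}:=\frac{\pi^{-D/2}\,\Gamma_D(\nu/2)}{\Gamma_D(\frac{\nu-m}2)\,\Gamma_D(\frac{m-1}2)},
$$

on $ww^\top\prec\Xi\prec I$, and set $f_{\nu,m}=0$ elsewhere. Write $F_{\nu,m}:=\max f_{\nu,m}$.

**Lemma 12 (Transition law).** *Fix an anchor $B$ with reduced state $(M,d)$ of size $D$. Put $\nu=n-|B|$, and let $D+4\le m\le\nu-D-2$. Adjoin $m$ independent standard Gaussian columns to the anchor.*

1. *The function $f_{\nu,m}$ is a probability density. The new state $(M',d')$ has density*
$$
\det(M)^{-(D+2)/2}\;
\mathbb E\Bigl[\ell^{-D}f_{\nu,m}\bigl(I-M^{-1/2}M'M^{-1/2},\;\ell^{-1}M^{-1/2}(d-d')\bigr)\Bigr], \tag{14}
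$$
*where $\ell^2=\|\tau\|^2/\chi^2_{\nu-m+1}$, and $\tau\sim N(\mathbf 1,\|u_B\|^2I_m)$ is independent of the denominator.*
2. *The maximum of $f_{\nu,m}$ is attained at $(x_0I,0)$, where $x_0=(m-D-2)/(\nu-2D-3)$. Moreover,*
$$
F_{\nu-1,m-1}\le\Bigl(\frac{m-1}{m-D-3}\Bigr)^{D/2}F_{\nu,m},
\qquad
\mathbb E\,\ell^{-D}\le\Bigl(\frac{\nu-m+1+D}{m}\Bigr)^{D/2}.
$$

*Proof.* Let $Y$ contain the new columns. Put $\tilde Y=Q_BY$, $S=\tilde Y^\top\tilde Y$, and $\tau=\mathbf 1-Y^\top u_B$. Since $Q_Bu_B=0$, the vector $\tau$ is independent of $\tilde Y$. The new anchor vector is $u_B+\tilde YS^{-1}\tau$. With

$$
W:=M^{-1/2}X_\Omega^\top\tilde YS^{-1/2},
$$

the new state is

$$
M'=M^{1/2}(I-WW^\top)M^{1/2},\qquad d'=d-M^{1/2}WS^{-1/2}\tau .
$$

The matrix $Q_BX_\Omega M^{-1/2}$ has orthonormal columns. By (G2), $W$ is therefore distributed as in (G3) and is independent of $(S,\tau)$. Also by (G2), $\ell:=\|S^{-1/2}\tau\|$ has the stated law.

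The law of $W$ is invariant under rotations on the right. Hence $(WW^\top,WS^{-1/2}\tau)$ has the law of $(WW^\top,\ell w)$, where $w$ is the first column of $W$ and $\ell$ is independent of $W$. Applying the second part of (G3) to the other $m-1$ columns shows that $(WW^\top,w)$ has density $f_{\nu,m}$. The affine change to $(M',d')$ has Jacobian $\ell^D\det(M)^{(D+2)/2}$. This proves (14).

Replacing $w$ by zero cannot decrease $f_{\nu,m}$. At $w=0$, each eigenvalue $x$ of $\Xi$ contributes $(1-x)^{\alpha_1}x^{\alpha_2}$, which is largest at $x_0$.

The bounds $\log(t-1)\le(\log\Gamma)'(t)\le\log t$ for $t>1$ give, for $x>D+2$,

$$
\Bigl(\frac{x-D-2}2\Bigr)^{D/2}
\le\frac{\Gamma_D(x/2)}{\Gamma_D((x-1)/2)}=\frac{\Gamma(x/2)}{\Gamma((x-D)/2)}
\le\Bigl(\frac x2\Bigr)^{D/2}.
$$

Thus $c_{\nu-1,m-1}/c_{\nu,m}\le((m-1)/(\nu-D-2))^{D/2}$. The maximizer of $f_{\nu-1,m-1}$ is $(x_1I,0)$ with $x_1=(m-D-3)/(\nu-2D-4)$, and

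$$
F_{\nu-1,m-1}=\frac{c_{\nu-1,m-1}}{c_{\nu,m}}\,x_1^{-D/2}f_{\nu,m}(x_1I,0).
$$

This gives the first inequality.

Finally, $x\mapsto\|x\|^{-D}$ is superharmonic on $\mathbb R^m$ because $m\ge D+2$. Hence $\mathbb E\|\tau\|^{-D}\le\|\mathbf 1\|^{-D}=m^{-D/2}$. The gamma estimate also gives $\mathbb E(\chi^2_h)^{D/2}\le(h+D)^{D/2}$. The second inequality follows. ∎

The coarse anchor places a folding state near the mode of this law. Conditioning on a few of the new columns then cannot make that state much more likely, which permits a second moment argument.

**Lemma 13 (Fine anchor).** *Condition on the first $\lfloor p/2\rfloor$ columns, and suppose that (10) holds. Let $m=\lceil n^{9/20}\rceil$. With conditional probability $1-O(n^{-1/10})$, there is a set $J$ of $m$ remaining columns such that the reduced state with anchor $B_0\cup J$ is $(1/n)$-folding.*

*Proof.* Let $\mathcal T$ be the box of $(1/n)$-folding states with scales $\sigma=\nu-m$ and $\rho=1$. It has dimension $q=D(D+3)/2$ and volume $|\mathcal T|\ge\omega^q\ge n^{-CD^3}$. By (3), every $(M',d')\in\mathcal T$ satisfies

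$$
M'=(\nu-m)I+O(\sqrt D),\qquad\|d'\|\le3/n. \tag{15}
$$

Call $J$ successful if the state with anchor $B_0\cup J$ lies in $\mathcal T$. All $m$-sets have the same success probability $p_0$. Put

$$
\ell_0^2:=\frac m{\nu-m+1},\qquad
\Pi:=|\mathcal T|\det(M_0)^{-(D+2)/2}\,\ell_0^{-D}F_{\nu,m}.
$$

The density $f_{\nu,m}$ is supported in $[-1,1]^q$, so $F_{\nu,m}\ge2^{-q}$. Consequently $\Pi\ge n^{-CD^3}$.

*One set.* By (10), $D\|u_{B_0}\|^2\to0$. Since also $D^2/m\to0$, Chebyshev's inequality gives $|\ell/\ell_0-1|\le1/D$ with probability at least $1/2$. On this event, let $(\Xi,w)$ be the argument of $f_{\nu,m}$ in (14), for the initial state $(M_0,d_0)$ and any final state in $\mathcal T$. Equations (10) and (15) give

$$
\Xi=M_0^{-1/2}(M_0-M')M_0^{-1/2}=x_0I+O(D^2/n),
\qquad
\|w\|^2\le\frac{CD^4}{nm}.
$$

Here $x_0\asymp m/n$, so the eigenvalues of $\Xi$ lie in $[x_0/2,2x_0]$. On that interval, the function $\alpha_1\log(1-x)+\alpha_2\log x$ has second derivative $O(n^2/m)$. Its first derivative vanishes at $x_0$. Using $\det(\Xi-ww^\top)=\det(\Xi)(1-w^\top\Xi^{-1}w)$, we obtain

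$$
\log\frac{F_{\nu,m}}{f_{\nu,m}(\Xi,w)}
\le\frac{Cn^2}m\|\Xi-x_0I\|_F^2+Cn\|w\|^2
\le\frac{CD^4}m=o(1).
$$

On the same event, $\ell^{-D}\ge\ell_0^{-D}/e$. Integrating (14) over $\mathcal T$ therefore gives, for large $n$,

$$
p_0\ge\Pi/11\ge n^{-CD^3}. \tag{16}
$$

*Overlapping sets.* Condition on $i\le m/2$ columns of $J$, and add them to the anchor. Apply Lemma 12 to the resulting state $(M,d)$, with parameters $\nu-i$ and $m-i$. The density (14) vanishes unless $M\succ M'$. For $(M',d')\in\mathcal T$, this condition implies

$$
\det M\ge\det M'\ge(1-Cm/n)^D\det M_0 .
$$

Since $D^2m/n\to0$, the determinant factor in (14) is at most $2\det(M_0)^{-(D+2)/2}$. Since $D^2/m\to0$, Lemma 12(2) gives

$$
F_{\nu-i,m-i}\le2^iF_{\nu,m},\qquad\mathbb E\,\ell^{-D}\le2^{i+1}\ell_0^{-D}.
$$

The conditional success probability is thus at most $4^{i+1}\Pi\le44\cdot4^ip_0$, for almost every value of the conditioned columns.

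It follows that two sets with intersection size $i\le m/2$ are both successful with probability at most $44\cdot4^ip_0^2$. For disjoint sets the probability is exactly $p_0^2$. For any two sets it is at most $p_0$.

*Second moment.* There are $N\ge n/4$ remaining columns. The fraction of ordered pairs of $m$-sets with intersection size $i$ is at most

$$
\binom mi\Bigl(\frac mN\Bigr)^i\le\Bigl(\frac{m^2}N\Bigr)^i,
\qquad\text{and}\qquad \frac{m^2}N\le Cn^{-1/10}.
$$

If $\mathcal N$ counts the successful sets, then

$$
\mathbb P(\mathcal N=0)\le\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}
\le44\sum_{1\le i\le m/2}\Bigl(\frac{4m^2}N\Bigr)^i+\frac1{p_0}\sum_{i>m/2}\Bigl(\frac{m^2}N\Bigr)^i .
$$

The first term is $O(n^{-1/10})$. By (16), the second is at most $n^{CD^3-cm}$, which is negligible because $D^3\le n^{3/10}$. ∎

### 5.3 The Square-Root Threshold

**Theorem 14 (Gaussian length bounds).** *Under Assumption 2, there are absolute constants $c,C>0$ for which each of the following holds with probability $1-o(1)$.*

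1. *If $\sqrt n\log n\le k\le p$, then*
$$
K_k(X)\ge2^{\lfloor\min\{ck/\sqrt n,\;n^{1/10}\}\rfloor}.
$$
2. *If $2k\le p$ and $k\log(ep/k)\le cn$, then*
$$
K_k(X)\le2k\,(ep/k)^{Ck^2/n}.
$$

*Proof.* The second claim follows from (G1) and Theorem 9, applied to $X/\sqrt n$.

For the first, let $D=\lfloor\min\{ck/\sqrt n,n^{1/10}\}\rfloor$. With probability $1-o(1)$, Lemmas 11 and 13 give an anchor $B_0\cup J$ with a folding state, and (11) holds. The set $S=B_0\cup J\cup\Omega$ has size at most $k_0:=\lceil C_1D\sqrt n\rceil$ for an absolute constant $C_1$. For small $c$, this is at most $k$. By Proposition 5, it remains to verify (5).

By (G1), with probability $1-o(1)$,

$$
\eta:=\delta_{k_0+1}(X/\sqrt n)\le C\sqrt{k_0\log p/n},
\qquad
\max_{i\ne j}|G_{ij}|\le C\sqrt{n\log p}.
$$

These estimates are uniform over index sets, so they apply to the selected set $S$. For $j\notin S$, write

$$
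x_j^\top u_S=\frac1nG_{jS}\mathbf 1+\frac1nG_{jS}\bigl((G_{SS}/n)^{-1}-I\bigr)\mathbf 1 .
$$

By (11), the first term has absolute value at most

$$
n^{-1/10}+C(m+D)\sqrt{\log p/n}=O(n^{-1/40}).
$$

The second has absolute value at most

$$
2\eta^2\sqrt{k_0}\le Ck_0^{3/2}\log p/n=O(n^{-1/20}).
$$

Thus (5) holds for large $n$, and $K_k(X)\ge2^D$. ∎

When $p$ is polynomial in $n$, Theorem 14 gives a polynomial bound for every signal of sparsity $O(\sqrt n)$. It rules out any such bound once $k/(\sqrt n\log n)\to\infty$. At $k=\lceil n^{3/5}\rceil$, some signal has $\exp(cn^{1/10})$ segments, although $\delta_{2k}(X/\sqrt n)$ tends to zero.

## 6 Learning-Theoretic Consequences

The results separate the conditions under which the Lasso finds a sparse signal from those under which its path reaches that signal in few steps.

### 6.1 Homotopy in Sparse Recovery

*Restricted isometry does not give a polynomial running time.* If $\delta_{2k}<\sqrt2-1$, every $k$-sparse signal is the unique minimum $\ell_1$-norm solution of its measurements (Candès, 2008), and hence the endpoint of its path. By Theorem 6, no positive constant in place of $\sqrt2-1$ prevents the homotopy method from taking $2^{\Omega(k)}$ steps. Raising the order of the isometry does not help, because the examples satisfy $\|G-I\|\le\delta$. Under such hypotheses orthogonal matching pursuit needs only $O(k)$ iterations (Zhang, 2011), so the two methods are exponentially separated.

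*The coherence barrier is real.* For $\ell_1$ recovery, the restriction to sparsity near $\sqrt n$ is a limitation of coherence arguments, and random designs go far beyond it. For a uniform polynomial bound on the homotopy method, Theorem 14 shows that Gaussian designs stop within a logarithmic factor of the same barrier.

*Smoothed bounds depend on the order of quantifiers.* Li and Singer (2018) fix the response before perturbing the design. Taking $p=\lceil n/2\rceil$ in Theorem 14 shows that their polynomial bound cannot hold simultaneously for all responses, even when the design is pure noise. There is no conflict with their theorem, since the signals constructed here are finely tuned to the realized design.

### 6.2 Relation to Earlier Analyses of Path Complexity

*Worst-case constructions.* Exponential examples for complementary pivoting go back to Murty (1978), and to Fathi (1979) for symmetric positive definite matrices. Gärtner et al. (2012) obtained exponential support vector machine paths. Mairal and Yu (2012) determined the unrestricted worst case for the Lasso in terms of $p$, and showed that approximate paths can be much shorter. The recursion (2) is a version of the tent-map construction for rectifier networks (Telgarsky, 2016). What is added here is its symmetric realization near the identity and the cancellation of the penalty drift by an anchor.

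*Deterministic upper bounds.* Efron et al. (2004) gave a positive cone condition under which variables never leave the path, and Donoho and Tsaig (2008) proved the $k$-step property under incoherence. Zhao and Huo (2020) describe bounding the number of kinks in general as open. Bounds on the size of the Lasso support, of which Lemma 7 is a noiseless version, are well known (Zhang and Huang, 2008; Belloni and Chernozhukov, 2013). Enumerating supports of that size gives $\exp(O(k\log(ep/k)))$ segments. Theorem 9 removes the dependence on $p$ and obtains the correct dependence on $\delta$.

*Random designs.* Li and Singer (2018) proved a polynomial smoothed bound with high probability. Sharma (2026) bounds the expected path length of Gaussian-perturbed full-rank designs by counting leave-one-column-out crossings. These bounds average over the design, whereas $K_k(X)$ takes a maximum over signals after the design is drawn.

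*Random subset sums.* Exponentially accurate approximation by random subset sums was developed by Karmarkar et al. (1986) and Lueker (1998), and for Gaussian vectors by Costello (2009). Pensia et al. (2020) used it to find prescribed networks inside random ones. Lemma 13 follows this idea, and the selection in Lemma 11 is a standard greedy vector-balancing argument. The reduced state is not a sum over anchor columns, so the transition law of Lemma 12 takes the place of a local limit theorem.

## 7 Concluding Remarks

Under a restricted isometry with a small constant $\delta$, the logarithm of the worst-case Lasso path length is of order $\log(2k)+\delta^2k$. The second term reflects how many variables can have their drift cancelled by the rest of the support. The same cancellation can be arranged inside a Gaussian matrix by choosing the signal alone. For Gaussian designs, the growth rate above the square-root threshold remains undetermined: the lower exponent is $\min\{k/\sqrt n,n^{1/10}\}$, and the upper exponent is $(k^2/n)\log(ep/k)$.
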